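\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bb}{\bar\beta}
\newcommand{\nm}[1]{\lVert #1\rVert_\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\Sigma}

\begin{document}

\title{\bf Diversity Averages Out Contamination Bias\\ in Robust Multi-Model Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ensembles of sparse trimmed regressions often predict better than a single robust fit, but their breakdown point is the same and so cannot tell whether they resist outliers better. This article determines how much robustness such an ensemble can gain. Under a fraction $\varepsilon$ of outliers, a single trimmed fit has squared maximum bias of order $\varepsilon$. For the simple average of $G$ jointly penalized trimmed fits in high dimension, we prove that the best order over all fixed penalties and constraints is exactly $\varepsilon/G+\varepsilon^2$. The bias therefore averages out like independent noise, although the same outliers act on every model. We then construct an ensemble from trimmed sums of squares that attains this bound, up to sampling error, with unknown covariance and scale. For elliptical data, with no eigenvalue condition and no sparsity of the true regression, and with enough models, its prediction error is at most $1+O(\varepsilon^2+t\log(ep/t)/n)$ times that of the best model with $t$ predictors. This rate is minimax optimal. The averaged fit uses at most $2t$ predictors, and every estimator that uses fewer loses order $\varepsilon$ in the worst case. All proofs are in the appendices.
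\end{abstract}

\section{Introduction}

Data sets in genomics and chemistry routinely have many more variables than cases, and some of the cases do not follow the pattern of the others. A useful predictive model must then be built from a few variables and must not be led by the atypical cases. Throughout this article an outlier is a whole row of the data, with arbitrary values in both the predictors and the response.

The usual remedy is to minimize a robust measure of the size of the residuals under a sparsity penalty. The resulting estimators stay bounded until nearly half of the rows are replaced. They are much less accurate than this suggests. A fraction $\varepsilon$ of well-placed outliers moves them by order $\sqrt\varepsilon$, whereas the unavoidable error is only of order $\varepsilon$.

Robust Multi-Model Subset Selection (RMSS), due to \citet{rmss}, replaces the single fit by the average of $G$ diverse trimmed fits, each of which chooses its own rows. It outperformed single-model methods in their experiments. Their theory shows that every member has the breakdown point of a single trimmed fit. This leaves open whether an ensemble can be more robust than a single fit. The familiar variance argument for averaging does not apply, because the errors caused by outliers are systematic and one outlying point can attract all the models at once.

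This article answers the question with three results.
\begin{enumerate}
\item Over all fixed ways of penalizing or constraining $G$ trimmed fits, the smallest squared maximum bias of their average is of order $\varepsilon/G+\varepsilon^2$ (Theorem \ref{th:law}). About $1/\varepsilon$ models are necessary and sufficient to reach the optimal order. The diversity that achieves this is disagreement between predictions.
\item A data-driven ensemble has relative excess prediction error $O(\eta/G+\eta^2)$ over the best $t$-sparse model, where $\eta$ is $\varepsilon$ plus the sampling error (Theorem \ref{th:oracle}). The true regression may be dense. To our knowledge, no estimator was known to compete with the best subset with leading constant one and a contamination term $\varepsilon^2$.
\item No estimator with fewer than $2t$ predictors has such a guarantee (Theorem \ref{th:single}). In particular, no rule for selecting a single $t$-sparse model has it.
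\end{enumerate}

Section \ref{sec:lit} fixes notation and reviews earlier work. Section \ref{sec:method} defines the ensembles. Section \ref{sec:bias} treats their maximum bias, and Section \ref{sec:finite} their finite-sample prediction error and breakdown point. Section \ref{sec:summary} discusses limitations and open questions.

\section{Literature Review}\label{sec:lit}

Let $(x,y)\in\R^p\times\R$ be a centered random vector with finite second moments, and let $\Sigma=\E xx^T$. Write $\ip{\beta}{\beta'}=\beta^T\Sigma\beta'$ and $\nm{\beta}^2=\beta^T\Sigma\beta$. For $1\le t\le p$, the mean squared prediction error and its best value over $t$-sparse models are
\[
R(\beta)=\E(y-x^T\beta)^2,\qquad R_t=\min_{\|\beta\|_0\le t}R(\beta).
\]
The observed data $(X,Y)\in\R^{n\times p}\times\R^n$ consist of $n$ independent copies of $(x,y)$, of which at most $\varepsilon n$ have been replaced. The replacement may depend on the whole sample. For $r\in\R^n$, let $Q(r)$ be $1/n$ times the sum of the $h$ smallest values among $r_1^2,\dots,r_n^2$.

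\subsection{Single-Model Methods}

Least trimmed squares \citep{rousseeuw} minimizes $Q(Y-X\beta)$. Sparse LTS \citep{alfons} adds an $\ell_1$ penalty, Robust Best Subset Selection \citep[RBSS,][]{thompson} imposes $\|\beta\|_0\le t$, and PENSE \citep{pense} penalizes a squared M-scale. For unpenalized estimators that rank fits by their residuals alone, the $\sqrt\varepsilon$ behavior of the maximum bias is classical \citep{myz,yz,davies}.

Bias of order $\varepsilon$ is optimal \citep{hs}. It is attained by estimators of a different, min--max type, such as the projection estimators of \citet{my}. When a $t$-sparse linear model holds exactly, the minimax squared error is of order $\varepsilon^2+t\log(ep/t)/n$ \citep{cgr,gao}. Polynomial-time methods under eigenvalue conditions are studied by \citet{ln}. For misspecified models, \citet{or} treat convex classes by trimming differences of losses, but the sparse models do not form a convex class. Median-of-means methods \citep{ll} use order $\varepsilon n$ blocks to resist outliers, which contributes a term of order $\varepsilon$ to their risk bounds.

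\subsection{Ensemble Methods}

\citet{splitreg} and \citet{mss} fit several sparse models jointly while discouraging shared predictors. RMSS is the trimmed version of the latter method, and \citet{fscre} consider cellwise outliers. For an ensemble $\cB=(\beta^1,\dots,\beta^G)$, put
\[
\bb=\frac1G\sum_g\beta^g,\qquad
V(\cB)=\frac1G\sum_g\nm{\beta^g-\bb}^2=\frac1{2G^2}\sum_{g,l}\nm{\beta^g-\beta^l}^2 .
\]
The ambiguity decomposition of \citet{kv} states that
\begin{equation}\label{eq:amb}
R(\bb)=\frac1G\sum_gR(\beta^g)-V(\cB).
\end{equation}
Negative correlation learning \citep{ly} rewards the empirical version of $V$ during fitting. For clean data it is also known that aggregation has faster rates than selection, and that combining two models is enough \citep{audibert,mendelson}.

Our construction borrows the diversity reward and the two-model device, the latter with a penalty in the style of $Q$-aggregation \citep{drz}. Inserting robust scales into a quadratic identity goes back to \citet{gk}. The new element is the effect of diversity on contamination bias, and its exact dependence on $G$.

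\section{Diversity-Rewarded Trimmed Ensembles}\label{sec:method}

A \emph{penalized trimmed ensemble} returns the average $\bb$ of a minimizer of
\begin{equation}\label{eq:pen}
\frac1G\sum_{g=1}^GQ(Y-X\beta^g)+P(\beta^1,\dots,\beta^G),
\end{equation}
where $P$ takes values in $(-\infty,\infty]$. Infinite values encode constraints. Sparse LTS and RBSS are instances with $G=1$. RMSS is the instance in which $P$ is zero if every model has at most $t$ predictors and every predictor is in at most $u$ models, and is infinite otherwise.

Section \ref{sec:bias} shows that a negative multiple of $V$ is a penalty of optimal order. Since $V$ involves the unknown $\Sigma$, we estimate it by trimming as well. Let
\[
\varphi(s)=s\log(ep/s),\qquad \varphi(0)=0,\qquad \omega(\beta)=\sqrt{\varphi(\|\beta\|_0)/n},
\]
and let $\hat s^2=\min_{\|\beta\|_0\le t}Q(Y-X\beta)$ be the optimal value of RBSS. For a constant $\lambda>0$, define the loss of a model and the disagreement between two models by
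\[
\ell(\beta)=\frac{Q(Y-X\beta)}{\hat s^2}+\lambda\,\omega(\beta),\qquad
D(\beta,\beta')=\frac{Q(X\beta-X\beta')}{\hat s^2}.
\]
Call $\beta$ \emph{good} if $\ell(\beta)\le2$. The Diversity-Rewarded Trimmed Ensemble (DRTE) solves
\begin{equation}\label{eq:drte}
\begin{gathered}
\min_{\beta^1,\dots,\beta^G,\,a^+,\,a^-}\quad
\frac1G\sum_g\ell(\beta^g)-\frac1{2G^2}\sum_{g,l}D(\beta^g,\beta^l)+\frac18D(a^+,a^-)\\
\text{subject to}\quad
\begin{cases}
\ell(\beta^g)\le2,\quad 1\le g\le G,\\
\bb=(a^++a^-)/2,\\
\|a^+\|_0\le t,\quad\|a^-\|_0\le t,
\end{cases}
\end{gathered}
\end{equation}
and predicts with $\bb$. Any feasible point within $1/n$ of the infimum counts as a solution. If $\hat s=0$, all members are set equal to an RBSS solution. Copies of an RBSS solution are feasible whenever $n\ge\lambda^2\varphi(t)$.

The first two terms of \eqref{eq:drte} are the right side of \eqref{eq:amb} with every square trimmed, so each model and each pair of models selects its own rows. The first constraint makes every member an accurate sparse model. The remaining terms require the average to be the midpoint of two $t$-sparse models, and favor pairs that are close.

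\section{Maximum Bias}\label{sec:bias}

Let $\Sigma$ be a positive definite correlation matrix. Let $H_\theta$ be the law of $(x,x^T\theta+\zeta)$, where $x\sim N(0,\Sigma)$ and $\zeta\sim N(0,1)$ are independent. Fix the retained fraction $\alpha\in[1/2,1)$. For a distribution function $W$ on $[0,\infty)$, put $q_W(u)=\int_0^uW^{-1}(v)\,dv$. The population version of $Q(Y-X\beta)$ at a law $H$ is $Q_H(\beta)=q_W(\alpha)$, where $W$ is the distribution of $(y-x^T\beta)^2$ under $H$.

\begin{definition}
(Maximum Bias of a Penalized Ensemble) A fixed penalty is a function $P$ that may depend on $\Sigma$, $\varepsilon$, $\alpha$ and $t$, but not on $H$ or $\theta$. Let $\bb(H)$ be the average of a chosen minimizer, with finite value, of $G^{-1}\sum_gQ_H(\beta^g)+P(\cB)$. Its maximum bias is
\[
\mathrm{MB}(\varepsilon)=\sup_{\|\theta\|_0\le t}\ \sup_{H^*}\ \nm{\bb\big((1-\varepsilon)H_\theta+\varepsilon H^*\big)-\theta},
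\]
where $H^*$ ranges over all laws on $\R^{p+1}$.
\end{definition}

\begin{theorem}\label{th:law}
(Optimal Maximum Bias of $G$ Trimmed Fits) Let $G\ge1$ and $t\ge1$.
\begin{enumerate}
\item[(I)] Suppose that $0<\varepsilon\le1/4$ and that the $G$ largest eigenvalues of $\Sigma$ sum to at most $p/2$. Then, for every fixed penalty and every choice of minimizers,
\[
\mathrm{MB}(\varepsilon)^2\ge\max\Big\{\frac{\varepsilon}{180\,G},\ \varepsilon^2\Big\}.
\]
\item[(II)] There are $\varepsilon_0,A,C>0$, depending only on $\alpha$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and any $\Sigma$, the penalty $P(\cB)=-q_{\chi^2_1}(\alpha)(1-2A\varepsilon)V(\cB)$ admits minimizers, and every choice of them satisfies
\[
\mathrm{MB}(\varepsilon)^2\le C\Big(\frac\varepsilon G+\varepsilon^2\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix A. The idea behind the upper bounds in this article is an exchange argument. Outliers change the loss of any reasonable model by $O(\varepsilon)$. A single model at distance $d$ from the truth has excess loss $d^2$, so the outliers can hold it there as long as $d^2\lesssim\varepsilon$. An ensemble whose members are free to disagree can bring its average back to the truth by moving only a fraction of order $d+1/G$ of them. The other members keep whatever advantage the outliers gave them. The ensemble can therefore be held at distance $d$ only if
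\[
d^2\lesssim\varepsilon\,(d+1/G).
\]

The lower bound uses one leverage point that all $G$ models fit exactly, a device that also appears in the breakdown proof of \citet{rmss}. To correct the average, at least one model must give up this point, at a cost of order $\varepsilon/G$. The bound extends to squared M-scales, and hence to PENSE (Appendix A). Its eigenvalue condition means $p\ge2G$ when $\Sigma=I$, and it holds for the block designs simulated by \citet{rmss}.

Limiting shared predictors does not give the bound in (II). With $u=G$, RMSS solves $G$ copies of RBSS. With $u<G$, take $\theta$ proportional to the $j$th coordinate vector and no outliers. Each member is then the $\Sigma$-projection of $\theta$ on its support, and some member omits predictor $j$. Hence $\ip{\theta-\bb}{\theta}\ge\nm{\theta}^2/\{G(\Sigma^{-1})_{jj}\}$, and the bias is unbounded in $\theta$.

\section{Finite-Sample Prediction Error and Breakdown Point}\label{sec:finite}

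We now drop the linear model, and let the covariance and the scale be unknown. The only distributional assumption is the following.

\begin{enumerate}
\item[(E)] There is a distribution function $F$ with $F(0)=0$ such that $L^2/\E L^2\sim F$ for every linear combination $L$ of $(x,y)$ with $\E L^2>0$.
\end{enumerate}
Every centered elliptical law with finite variances and no atom at the origin satisfies (E). Examples are normal laws with arbitrary, possibly singular, covariance, and multivariate Student laws with more than two degrees of freedom.

\begin{theorem}\label{th:oracle}
(Sharp Oracle Inequality for DRTE) Assume (E), and suppose that $1/2\le h/n\le1-\varepsilon-\delta$ for some $\delta>0$. There is $\lambda_0=\lambda_0(\delta,F)$, and for each $\lambda\ge\lambda_0$ there is $C=C(\delta,F,\lambda)$, with the following property. Let $z>0$, suppose that $n\ge\lambda^2\{\varphi(t)+z\}$, and put
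\[
\eta=\varepsilon+\sqrt{\frac{t\log(ep/t)+z}{n}}.
\]
With probability at least $1-e^{-z}$, for every replacement of at most $\varepsilon n$ rows and every $G\ge1$, every solution of \eqref{eq:drte} satisfies:
\begin{enumerate}
\item[(I)] $R(\beta^g)\le C\,R_t$ for $1\le g\le G$;
\item[(II)] $\displaystyle R(\bb)\le\Big\{1+C\Big(\frac\eta G+\eta^2\Big)\Big\}R_t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. Taking $h$ near $n/2$ covers every $\varepsilon$ bounded away from $1/2$, and the estimator does not use $\varepsilon$. When $\varepsilon$ exceeds the sampling error, (II) has the order found in Theorem \ref{th:law}. When $G\ge1/\eta$, for instance when $G\ge\sqrt{n/\varphi(t)}$, it becomes
\begin{equation}\label{eq:rate}
R(\bb)-R_t\le C'R_t\Big(\varepsilon^2+\frac{t\log(ep/t)+z}{n}\Big).
\end{equation}
This is the minimax rate even in the special case of an exactly $t$-sparse normal model \citep{cgr,gao}. Thus misspecification costs nothing in the rate. The next result shows that the second model in $\bb=(a^++a^-)/2$ is needed in full.

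\begin{theorem}\label{th:single}
(Lower Bound for Fewer than $2t$ Predictors) Let $p\ge2t$, $0<\varepsilon<1/2$ and $n\ge1$. For every estimator $\hat\beta$ with $\|\hat\beta\|_0\le2t-1$, there are a normal law and a rule for replacing at most $\varepsilon n$ rows under which
\[
R(\hat\beta)\ge(1+\varepsilon/4)\,R_t
\]
with probability at least $3/8$.
\end{theorem}

The proof is in Appendix C. Finally, the gain in accuracy does not cost the breakdown point $(n-h+1)/n$ of RMSS, as shown in Appendix D.

\begin{prop}\label{prop:bp}
(Breakdown Point of DRTE) Let $n\ge\lambda^2\varphi(t)$, and let $s$ be the largest integer at most $p$ with $\lambda^2\varphi(s)\le4n$. Suppose that every $s\times s$ submatrix of $X$ is nonsingular and that $(n+s)/2\le h\le n$. Then the finite-sample replacement breakdown point of $\bb$ and of every $\beta^g$ is at least $(n-h+1)/n$.
\end{prop}

\section{Summary and Future Works}\label{sec:summary}

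An ensemble of trimmed fits can be more robust than any single penalized trimmed fit. With the right kind of diversity, the squared contamination bias decreases like $1/G$ until it reaches the minimax order $\varepsilon^2$, and no fixed penalty makes it decrease faster. The same mechanism yields an ensemble that matches the best sparse model at the minimax rate, whether or not that model is correct.

Several questions remain. Theorem \ref{th:law}(I) concerns equal weights and fixed penalties. It does not cover unequal weights or data-dependent penalties, including the one in \eqref{eq:drte}, and we do not know whether the sampling part of the term $\eta/G$ is necessary. Theorem \ref{th:oracle} concerns near-global minimizers of a nonconvex problem. We give no efficient algorithm, and we have neither optimized the constants nor evaluated DRTE numerically. Assumption (E) enters only through Lemma \ref{lem:uniform}, so the theorem extends to any other distribution and robust scale for which that lemma can be proved.

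\section*{Appendix A: Maximum Bias}

\begin{lemma}\label{lem:trim}
Let $W$ and $F$ be distribution functions on $[0,\infty)$, and let $0<\alpha<1$.
\begin{enumerate}
\item[(I)] If $\sup|W-F|\le d<\min(\alpha,1-\alpha)$, then $q_F(\alpha-d)\le q_W(\alpha)\le q_F(\alpha+d)$.
\item[(II)] $q_W(\alpha)=\max_{\tau\ge0}\{\int\min(w,\tau)\,dW(w)-(1-\alpha)\tau\}$, with the maximum attained at $\tau=W^{-1}(\alpha)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.} For (I), integrate $F^{-1}(v-d)\le W^{-1}(v)\le F^{-1}(v+d)$ over $(0,\alpha)$, reading $F^{-1}$ as zero at nonpositive arguments. For (II), write the integral as $\int_0^1\min\{W^{-1}(v),\tau\}\,dv$. Bound the integrand by $W^{-1}(v)$ for $v\le\alpha$ and by $\tau$ for $v>\alpha$. Both bounds are equalities at $\tau=W^{-1}(\alpha)$. \hfill$\square$

\paragraph{Proof of Theorem 1-(I).}
Put $B=\mathrm{MB}(\varepsilon)$ and assume $B<\infty$. Let $e_1,\dots,e_p$ be the coordinate vectors.

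\medskip\noindent\textbf{The term $\varepsilon^2$.} This is the usual two-point argument. For $\theta=2\varepsilon e_1$, the total variation distance between $H_0$ and $H_\theta$ is at most $\E|x^T\theta|/\sqrt{2\pi}\le\varepsilon$. The normalized maximum of their densities is thus at least $1-\varepsilon$ times each density. It is an $\varepsilon$-contamination of both laws, so $B\ge\varepsilon$.

\medskip\noindent\textbf{The cost of missing a point.} Let $T(s,r)$ be the trimmed loss of the residual law $(1-\varepsilon)N(0,s^2)+\varepsilon\delta_r$. By scaling, $T(s,0)=\kappa s^2$ for some $\kappa\le1$. When $r=0$, the $\alpha$-quantile $\tau$ of the squared residual satisfies
\[
\Pr(s^2\chi_1^2\le\tau)=\frac{\alpha-\varepsilon}{1-\varepsilon}\ge\frac13 .
\]
Since $\Pr(\chi_1^2\le1/6)\le1/\sqrt{3\pi}<1/3$, we have $\tau\ge s^2/6$. Using this $\tau$ in Lemma \ref{lem:trim}(II) gives
\begin{equation}
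T(s,r)\ge\kappa s^2+\varepsilon\min(r^2,1/6)\qquad\text{for } s\ge1. \tag{A.1}
\end{equation}

\noindent\textbf{A nearly optimal wrong ensemble.} At the law $(1-\varepsilon)H_\theta+\varepsilon\delta_{(0,0)}$ the objective is
\[
J_\theta(\cB)=\frac\kappa G\sum_g\big(1+\nm{\beta^g-\theta}^2\big)+P(\cB)
=J_0(\cB)-2\kappa\ip{\bb}{\theta}+\kappa\nm{\theta}^2 .
\]
Let $\cB_\theta$ be the chosen minimizer and $\bb_\theta$ its average. Let $U$ be the span of the members of $\cB_0$, so $\dim U\le G$, and let $\Pi$ be the $\Sigma$-orthogonal projection on $U$. The sum $\sum_j\nm{\Pi e_j}^2$ is the trace of $\Sigma$ times a Euclidean projection of rank at most $G$, so it is at most $p/2$. Since $\nm{e_j}=1$, some $j$ has $\nm{e_j-\Pi e_j}^2\ge1/2$. Normalizing this difference gives a vector $v$ with
\[
\nm v=1,\qquad \ip v\beta=0\ \text{ for }\beta\in U,\qquad \ip v{e_j}\ge1/\sqrt2 .
\]
Take $\theta=3Be_j$. We have $J_0(\cB_0)\le J_0(\cB_\theta)$, $\nm{\bb_0}\le B$ and $\nm{\bb_\theta-\theta}\le B$. Therefore
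\begin{equation}
J_\theta(\cB_0)-\min J_\theta\le2\kappa\ip{\bb_\theta-\bb_0}{\theta}\le2\cdot5B\cdot3B=30B^2. \tag{A.2}
\end{equation}

\noindent\textbf{The leverage point.} Now contaminate $H_\theta$ by a point mass at $(x,y)=(\Sigma v/B,0)$, and call the objective $J'$. The residual of this point under $\beta$ is $-\ip v\beta/B$. It vanishes for all members of $\cB_0$, so $J'(\cB_0)=J_\theta(\cB_0)$. Let $\cB$ be the chosen minimizer of $J'$. By (A.1) and (A.2),
\[
J_\theta(\cB)+\frac\varepsilon G\sum_g\min\Big\{\frac{\ip v{\beta^g}^2}{B^2},\frac16\Big\}
\le J'(\cB)\le J'(\cB_0)\le J_\theta(\cB)+30B^2 .
\]
Suppose that $B^2<\varepsilon/(180G)$. Then the sum is below $1/6$, so $|\ip v{\beta^g}|<B/\sqrt6$ for every $g$. It follows that
\[
\nm{\bb-\theta}\ge\ip v{\theta-\bb}\ge\frac{3B}{\sqrt2}-\frac B{\sqrt6}>B,
\]
which contradicts the definition of $B$. \hfill$\square$

\paragraph{Extension to M-scales.}
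The loss was used only through $T(s,0)=\kappa s^2$ and (A.1). Let $\rho$ be even, continuous and nondecreasing on $[0,\infty)$, with $\rho(0)=0$, $\sup\rho=1$ and $\rho(w)\ge c\min(w^2,1)$. Let $S_r$ be the M-scale of $(1-\varepsilon)N(0,s^2)+\varepsilon\delta_r$, defined by setting the mean of $\rho(\cdot/S_r)$ equal to a fixed number in $(0,1/2]$. Then $S_r\ge S_0$ and $S_0^2=\kappa s^2$, with $\kappa$ between two positive constants for $\varepsilon\le1/4$. The derivative of $w\mapsto\E\rho(\zeta e^{-w})$ is $\E\{\rho(\zeta e^{-w})(1-\zeta^2)\}$, which lies in $[-1,1]$. Subtracting the two defining equations thus gives $\log(S_r/S_0)\ge\varepsilon\rho(r/S_r)$. Hence
\[
S_r^2-S_0^2\ge\varepsilon S_r^2\rho(r/S_r)\ge c\,\varepsilon\min(r^2,\kappa s^2).
\]
So part (I) holds for squared M-scales, with another constant in place of $180$.

\paragraph{Proof of Theorem 1-(II).}
Let $H$ be an $\varepsilon$-contamination of $H_\theta$. Write $q=q_{\chi_1^2}(\alpha)$ and $R(\beta)=1+\nm{\beta-\theta}^2$. By Lemma \ref{lem:trim}(I), we can choose $A$ and $\varepsilon_0$ so that $|Q_H(\beta)/q-R(\beta)|\le\xi R(\beta)$ for all $\beta$, where $\xi=A\varepsilon\le1/24$. By \eqref{eq:amb}, the objective divided by $q$ is
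\[
J(\cB)=(1-2\xi)R(\bb)+\frac1G\sum_gf(\beta^g),\qquad f=Q_H/q-(1-2\xi)R,
\]
and $\xi R\le f\le3\xi R$. In particular $J(\cB)\ge(1-\xi)R(\bb)+\xi V(\cB)$, so $J$ is coercive. It is continuous, because $q_W(\alpha)$ is continuous under weak convergence of $W$ when $\alpha<1$. Hence minimizers exist.

Let $\cB$ be a minimizer and put $d=\nm{\bb-\theta}$. Since $J(\cB)\le J(\theta,\dots,\theta)\le1+\xi$, we have $V(\cB)\le2$. Put $k=\lceil24\xi G\rceil\le G$, and let $K$ index the $k$ members closest to $\bb$. Then $\sum_{g\in K}\nm{\beta^g-\bb}^2\le2k$. Add $w=(G/k)(\theta-\bb)$ to each of these members. The new average is $\theta$, and
\[
R(\beta^g+w)\le1+2\nm{\beta^g-\bb}^2+2(G/k)^2d^2 .
\]
The unchanged members cancel when the two values of $J$ are compared. Since $f\ge0$, optimality gives
\[
(1-2\xi)d^2\le\frac{3\xi}G\sum_{g\in K}R(\beta^g+w)\le\frac{15\xi k}G+\frac{6\xi G}kd^2\le15\xi\Big(24\xi+\frac1G\Big)+\frac{d^2}4 .
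\]
Therefore $d^2\le23\xi(24\xi+1/G)$. \hfill$\square$

\section*{Appendix B: The Oracle Inequality}

\paragraph{Notation.} Put $\alpha=h/n$ and $\nu=\sqrt{\{\varphi(t)+z\}/n}$, so that $\eta=\varepsilon+\nu$ and $1/n\le\eta^2$. On $(0,p]$ the function $\varphi$ increases and $\varphi(s)/s$ decreases. Hence $\omega(c\beta+c'\beta')\le\omega(\beta)+\omega(\beta')$ for all scalars $c,c'$. Every $t$-sparse $\beta$ has $\omega(\beta)\le\nu\le\eta$.

\begin{lemma}\label{lem:uniform}
There are $c_0\in(0,1/2]$ and $A\ge1$, depending only on $\delta$ and $F$, such that the following holds with probability at least $1-e^{-z}$ if $\nu\le c_0$. For every replacement of at most $\varepsilon n$ rows, every $c\in\{0,1\}$ and every $\beta$ with $\omega(\beta)\le c_0$,
\[
Q(cY-X\beta)=q_F(\alpha)\,\E(cy-x^T\beta)^2\,e^{\vartheta}\quad\text{for some }|\vartheta|\le A\{\eta+\omega(\beta)\}.
\]
\end{lemma}

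\paragraph{Proof.}
We use the following standard bound \citep[Chapters 2--4]{dl}. For a class of sets of VC dimension $v$, the largest difference between empirical and true probabilities exceeds $C\sqrt{v/n}+\sqrt{w/(2n)}$ with probability at most $e^{-w}$, where $C$ is absolute.

For a support $S$, the sets $\{|cy-x^T\beta|\le r\}$ with $\beta$ supported in $S$ are intersections of two half-spaces in dimension $|S|+1$. Their VC dimension is $O(|S|+1)$. Apply the bound to the clean sample with $w=2\varphi(|S|)+z+1$. Since $\binom ps\le e^{\varphi(s)}$ and $\varphi(s)\ge s$, the failure probabilities over all $S$ sum to at most $e^{-z-1}\sum_{s\ge0}e^{-s}\le e^{-z}$.

Suppose that no failure occurs, and let $W$ be the empirical distribution of $(cY_i-X_i^T\beta)^2/\E(cy-x^T\beta)^2$ after replacement. Then
\[
\sup|W-F|\le d:=\varepsilon+C_0\{\nu+\omega(\beta)\}
\]
for an absolute constant $C_0\ge1$. Take $c_0=\delta/(4C_0)$. Since $\varepsilon\le1/2-\delta$, both $\alpha-d$ and $\alpha+d$ lie in $[\delta/2,1-\delta/2]$. On this interval $q_F$ is Lipschitz and bounded away from zero, so $\log q_F$ is Lipschitz. Lemma \ref{lem:trim}(I) now gives the claim.

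It remains to treat combinations with second moment zero. They form a linear space, and almost surely all of them vanish on all clean rows. At least $h$ clean rows remain, so both sides of the claim are zero. \hfill$\square$

\paragraph{Proof of Theorem 2.}
Require $\lambda_0\ge4/c_0$. Then $\nu\le c_0/4$ and $\eta\le1$, and every good $\beta$ has $\omega(\beta)\le2/\lambda\le c_0/2$. We work on the event of Lemma \ref{lem:uniform}, where the argument is deterministic.

If $R_t=0$, the lemma shows that $\hat s=0$ and that every RBSS solution has zero prediction error. Otherwise, multiply all variables by a common constant so that $R_t=1$. This leaves \eqref{eq:drte} unchanged. Let $\beta^\circ$ be $t$-sparse with $R(\beta^\circ)=1$.

\medskip\noindent\textbf{Step 1: Decomposition of the objective.}
The lemma gives $|\log\{\hat s^2/q_F(\alpha)\}|\le2A\eta$. Abbreviate $\omega=\omega(\beta)$ and $\omega'=\omega(\beta')$. Whenever $\omega,\omega'\le c_0/2$,
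\begin{equation}
\ell(\beta)=R(\beta)e^{\vartheta}+\lambda\omega,\qquad D(\beta,\beta')=\nm{\beta-\beta'}^2e^{\vartheta'}, \tag{B.1}
\end{equation}
with $|\vartheta|\le A(3\eta+\omega)$ and $|\vartheta'|\le A(3\eta+\omega+\omega')$. Thus every good $\beta$ has $R(\beta)\le C_1:=2e^{4A}$, which proves (I). Any two good vectors satisfy $\nm{\beta-\beta'}^2\le4C_1$. Define
\[
\psi(\beta,\beta')=\tfrac12\big\{\ell(\beta)-R(\beta)+\ell(\beta')-R(\beta')-D(\beta,\beta')+\nm{\beta-\beta'}^2\big\}
\]
and $\Psi(\cB)=G^{-2}\sum_{g,l}\psi(\beta^g,\beta^l)$. By \eqref{eq:amb}, the objective in \eqref{eq:drte} equals
\begin{equation}
R(\bb)+\tfrac18D(a^+,a^-)+\Psi(\cB). \tag{B.2}
\end{equation}
For good $\beta$ and $\beta'$, (B.1) gives $|\psi-\lambda(\omega+\omega')/2|\le C_2(\eta+\omega+\omega')$, where $C_2$ depends only on $A$. Set $\lambda_0=\max(4/c_0,4C_2)$. Then
\begin{equation}
-\lambda\eta+\tfrac\lambda4(\omega+\omega')\le\psi(\beta,\beta')\le\lambda(\eta+\omega+\omega'). \tag{B.3}
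\end{equation}

\noindent\textbf{Step 2: Preliminary bounds.}
Fix a solution $(\cB,a^+,a^-)$, and put
\[
\Delta=R(\bb)-1,\qquad d=\nm{\bb-\beta^\circ},\qquad w=\tfrac12\nm{a^+-a^-}.
\]
We may assume $\Delta>0$. Convexity gives $R(\bb)\le C_1$. So (II) holds whenever $\eta$ exceeds a constant $\eta_0(\delta,F,\lambda)>0$, and we may assume that $\eta$ is as small as needed below.

Put $k_0=\lceil256C_1\rceil$ and $M=40k_0+2$. For small $\eta$, (B.1) implies
\begin{gather}
R(\beta)\le7/4\ \text{ and }\ \omega(\beta)\le M\eta\quad\Longrightarrow\quad\beta\text{ is good}, \tag{B.4}\\
0.9\,\nm{a-a'}^2\le D(a,a')\le1.1\,\nm{a-a'}^2\quad\text{for $t$-sparse }a,a'. \tag{B.5}
\end{gather}
The point with all members and both $a^\pm$ equal to $\beta^\circ$ is feasible by (B.4). Its value is at most $1+3\lambda\eta$ by (B.3). Comparing it with the solution, and using (B.3) and $1/n\le\lambda\eta$, gives
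\[
\Delta+\frac18D(a^+,a^-)+\frac\lambda{2G}\sum_g\omega(\beta^g)\le5\lambda\eta .
\]
All three terms are nonnegative. Hence, for small $\eta$,
\begin{equation}
\frac1G\sum_g\omega(\beta^g)\le10\eta,\qquad\Delta\le\frac1{10},\qquad w\le\frac12 . \tag{B.6}
\end{equation}

\noindent\textbf{Step 3: Moving the average by exchanging few members.}
Let $\gamma$ satisfy $R(\gamma)\le7/4$, $\omega(\gamma)\le2\eta$ and $\omega(\gamma-\bb)\le2\eta$, and put $r=\nm{\gamma-\bb}$. We claim that there is an ensemble $\cB'$ of $G$ good models with average $\gamma$ and
\begin{equation}
\Psi(\cB')\le\Psi(\cB)+\tau\,(r+1/G),\qquad\text{where }\tau=4k_0(M+6)\lambda\eta . \tag{B.7}
\end{equation}

If $r+1/G>1/(4k_0)$, take $\cB'=(\gamma,\dots,\gamma)$. Its members are good by (B.4), and (B.3) gives $\Psi(\cB')-\Psi(\cB)\le6\lambda\eta$. This implies (B.7).

Suppose instead that $r+1/G\le1/(4k_0)$. For a set $K$ of $k_0$ indices, let $\bb_K$ be the average of the corresponding members. Call $K$ \emph{typical} if
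\[
\nm{\bb_K-\bb}\le1/8\qquad\text{and}\qquad\sum_{g\in K}\omega(\beta^g)\le40k_0\eta .
\]
For a uniformly random $K$ we have $\E\nm{\bb_K-\bb}^2\le V(\cB)/k_0\le C_1/k_0$. By Markov's inequality and (B.6), each of the two conditions fails with probability at most $1/4$. Cut a random permutation of the indices into $\lfloor G/k_0\rfloor\ge G/(2k_0)$ disjoint sets of size $k_0$. On average at least half of them are typical. So there exist at least $G/(4k_0)$ disjoint typical sets.

Put $j=\lfloor8Gr/k_0\rfloor+1$ and $k=jk_0$. Then
\[
8r<k/G\le k_0(r+1/G)\le1/4,
\]
so we can choose $j$ disjoint typical sets. For each chosen $K$, replace every member indexed by $K$ with
\[
\bb_K+(G/k)(\gamma-\bb).
\]
The resulting ensemble $\cB'$ has average $\gamma$. Each new member is within $1/8+1/8$ of $\bb$, so its prediction error is at most $(\sqrt{1.1}+1/4)^2<7/4$. It also has $\omega\le40k_0\eta+2\eta=M\eta$. It is therefore good by (B.4).

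Only pairs that contain a replaced member contribute to $\Psi(\cB')-\Psi(\cB)$. Let $\omega'_g$ be the value of $\omega$ for member $g$ of $\cB'$. These values average at most $(M+10)\eta$. By (B.3),
\[
\Psi(\cB')-\Psi(\cB)\le\frac{2\lambda}{G^2}\sum_{g\text{ replaced}}\ \sum_{l=1}^G(2\eta+\omega'_g+\omega'_l)\le\frac kG\,4(M+6)\lambda\eta .
\]
Since $k/G\le k_0(r+1/G)$, this proves (B.7).

\medskip\noindent\textbf{Step 4: Comparison with two midpoints.}
Let $\gamma^\pm=(a^\pm+\beta^\circ)/2$ and $m=(\bb+\beta^\circ)/2$. Then $\gamma^\pm=m\pm(a^+-a^-)/4$ and $\gamma^\pm-\bb=(\beta^\circ-a^\mp)/2$. The parallelogram identity gives $R(m)=1+\Delta/2-d^2/4$ and
\[
\frac12\sum_\pm R(\gamma^\pm)=R(m)+\frac{w^2}4,\qquad
\frac12\sum_\pm\nm{a^\pm-\beta^\circ}^2=d^2+w^2=:N^2 .
\]
In particular, the two distances $\nm{\gamma^\pm-\bb}$ average at most $N/2$.

By (B.6), $R(\gamma^\pm)\le(\sqrt{1.1}+1/4)^2<7/4$. Each of $\gamma^\pm$ and $\gamma^\pm-\bb$ is a combination of two $t$-sparse vectors. So Step 3 applies to $\gamma^\pm$, and the resulting ensemble is feasible together with the pair $(a^\pm,\beta^\circ)$. Compare the solution with these two feasible points through (B.2), (B.5) and (B.7), and average the two inequalities. The term $\Psi(\cB)$ cancels, leaving
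\[
1+\Delta+0.45\,w^2\le1+\frac\Delta2-\frac{d^2}4+\frac{w^2}4+\frac{1.1}8N^2+\tau\Big(\frac N2+\frac1G\Big)+\frac1n .
\]
Therefore
\[
\frac\Delta2\le\frac{\tau N}2-\frac{N^2}{16}+\frac\tau G+\frac1n\le\tau^2+\frac\tau G+\eta^2 .
\]
Since $\tau$ is a constant multiple of $\eta$, this proves (II). \hfill$\square$

\section*{Appendix C: Estimators with Fewer than $2t$ Predictors}

\paragraph{Proof of Theorem 3.}
Put $\rho=\varepsilon/2$. Let $\xi_1,\xi_2,\zeta$ and $w_{jk}$, for $j\in\{1,2\}$ and $1\le k\le t$, be independent standard normal variables. Define two blocks of predictors by
\[
x_{jk}=\xi_j/t+\rho^{-1/2}(w_{jk}-\bar w_j),\qquad\bar w_j=\frac1t\sum_kw_{jk},
\]
so that $\sum_kx_{jk}=\xi_j$. Any remaining predictors are independent standard normal noise. For $j\in\{1,2\}$, let $P_j$ be the law with $y=\xi_1+\xi_2+\rho\xi_j+\zeta$.

Under $P_j$, the model with coefficient $1+\rho$ on every predictor of block $j$ has prediction error $2$. Hence $R_t\le2$. Now let $\beta$ omit some predictor of block $j$, and let $b$ be the mean of its $t$ coefficients on that block. Then
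\[
R(\beta)\ge1+(1+\rho-b)^2+\frac1\rho\sum_k(\beta_{jk}-b)^2\ge1+(1+\rho-b)^2+\frac{b^2}\rho\ge2+\rho .
\]
Thus $R(\beta)\ge(1+\varepsilon/4)R_t$ under $P_j$.

The total variation distance between $P_1$ and $P_2$ is at most $\rho\,\E|\xi_1-\xi_2|/\sqrt{2\pi}\le\varepsilon/4$. Couple samples $Z_1\sim P_1^n$ and $Z_2\sim P_2^n$ optimally, row by row. By Markov's inequality, they differ in at most $\varepsilon n$ rows with probability at least $3/4$. Under $P_1$, replace no rows. Under $P_2$, replace $Z_2$ by $Z_1$ on this event.

The vector $\hat\beta(Z_1)$ omits a predictor from at least one block. If it omits one from block 1 with probability at least $3/8$, the conclusion holds under $P_1$. Otherwise it omits one from block 2 with probability at least $5/8$. The conclusion then holds under $P_2$ with probability at least $5/8-1/4=3/8$. \hfill$\square$

\section*{Appendix D: Finite-Sample Breakdown Point}

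\paragraph{Proof of Proposition 1.}
Let $M_y$ be the largest absolute response in the original sample, and replace $m\le n-h$ rows. At least $h$ original rows remain, so $\hat s^2\le Q(Y)\le M_y^2$. Every member satisfies $\|\beta^g\|_0\le s$ and $Q(Y-X\beta^g)\le2M_y^2$, also when $\hat s=0$. Hence $h$ of its squared residuals are at most $2nM_y^2$. At least $h-m\ge2h-n\ge s$ of these belong to original rows.

Choose $s$ such rows and $s$ columns that contain the support of $\beta^g$. The resulting submatrix of the original design is invertible, and it maps the corresponding coordinates of $\beta^g$ to a vector with entries bounded by $(1+\sqrt{2n})M_y$. There are finitely many such submatrices. So all $\beta^g$, and hence $\bb$, are bounded uniformly over the replacements. \hfill$\square$

\end{document}
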